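# Diffuse stationary measures for self-attention with general value matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which self-attention layers can hold a spread-out distribution of tokens at rest on the sphere. When the value matrix is proportional to a positive definite interaction matrix, the exit law of a killed Brownian motion is known to be such a distribution. We treat arbitrary interaction and value matrices in every dimension $d\ge3$. Apart from a degenerate case in which the attention output vanishes, exactly three families of layers have a stationary measure whose support has positive area. The measure is then unique: it is the Brownian exit law, the uniform measure, or a member of a new family associated with two-block matrices. The proof rests on the compatibility conditions of a holomorphic Cauchy problem at the characteristic points of a complex ellipsoid. We also show that unnormalized attention with interaction matrix $D\succ0$ and value matrix $-D^{-1}$ is a Stein gradient flow of the entropy, and converges to the uniform measure from every initial law of finite entropy.

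## 1 Introduction

A basic question about an interacting particle system is whether its equilibria are spread out or concentrated on small sets. In mean-field models of transformers the particles are tokens, normalization confines them to the unit sphere, and they interact through self-attention (Sander et al., 2022; Geshkovski et al., 2025). Concentration then means a loss of diversity among the tokens.

An attention layer is described by an interaction matrix $A\in\mathbb R^{d\times d}$ and a value matrix $V\in\mathbb R^{d\times d}$. For a probability measure $\mu$ on $\mathbb S^{d-1}$, set

$$
a_\mu(x):=\int_{\mathbb S^{d-1}}Vy\,e^{x^\top Ay}\,\mu(dy),\qquad v_\mu(x):=(I-xx^\top)\,a_\mu(x). \tag{1}
$$

A token at $x$ has velocity $v_\mu(x)$ in the unnormalized model, and a positive multiple of it in the softmax model. We call $\mu$ *stationary* if its tokens are at rest, that is, if $v_\mu=0$ holds $\mu$-almost everywhere. We call $\mu$ *diffuse* if its support has positive surface measure. A measure that is not diffuse is singular.

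For symmetric $A$ and $V=\pm A$, the dynamics is a gradient flow of the energy $\frac12\iint e^{x^\top Ay}\,d\mu\,d\mu$. Burger et al. (2025) studied this case and left general matrices open. For $A=D\succ0$, Kachaiev et al. (2026) identified the energy minimizer $\mu_D$ as the conditional exit law of a killed anisotropic Brownian motion. They proved that it has a smooth positive density and is the only diffuse stationary measure. Álvarez-López et al. (2026) showed that adding a ReLU perceptron generically makes stationary measures singular.

The Brownian construction raises the question studied here: *which attention layers have a diffuse stationary measure?* One might expect many. For a centered Gaussian on $\mathbb R^d$ with covariance $\Sigma$, the softmax output at $x$ is $V\Sigma A^\top x$ (Castin et al., 2025), and this can be made radial whenever $A^\top V$ is symmetric and definite. The answer on the sphere is much more rigid.

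**Main contributions and structure of the paper.**

- We answer the question for all real matrices $A,V$ and all $d\ge3$ (Theorem 3). For invertible matrices there are three families: $V$ is proportional to $A$, or $V$ is proportional to $A^{-\top}$, or the pair has a common two-block structure.
- We construct the stationary measure in the two-block case. In all three families it is unique, smooth and fully supported (Section 3.1).
- We exclude all other invertible pairs, with no symmetry, commutativity or smallness assumption (Sections 3.2 and 3.3).
- For $A=D\succ0$ and $V=-D^{-1}$, we find a gradient structure whose functional is the entropy, and deduce global convergence (Section 4).

Section 2 treats singular matrices and turns the remaining case into a boundary value problem.

**Notation.** We write $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$ and $D_\#\mu$ for a push-forward. A matrix is *scalar* if it is a multiple of $I$, and $D\succ0$ means that $D$ is symmetric positive definite. Transposition never includes complex conjugation. We set

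$$
\mathcal L:=\Delta-1,\qquad \mathcal R_{ij}:=z_i\partial_j-z_j\partial_i .
$$

These operators commute. We use the maximum principle and Hopf's lemma as in Gilbarg and Trudinger (2001, Chapter 3). In particular, an entire solution of $\mathcal Lh=0$ that vanishes on the boundary of an ellipsoid is zero.

## 2 Properties of the stationary problem

The field $v_\mu$ is real-analytic. If $\mu$ is stationary, then $v_\mu$ vanishes on $\operatorname{supp}\mu$. The zero set of a nonzero analytic function is null, so, as in Kachaiev et al. (2026, Proposition 10), every diffuse stationary measure satisfies

$$
v_\mu(x)=0\qquad\text{for every }x\in\mathbb S^{d-1}. \tag{2}
$$

This condition is linear in $\mu$.

**Proposition 1 (Singular matrices).** *Suppose that $A$ or $V$ is singular. A diffuse stationary measure exists if and only if $\ker A+\ker V=\mathbb R^d$. Every such measure has $a_\mu\equiv0$.*

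*Proof.* Let $\mu$ be diffuse and stationary, so that $a_\mu(x)\in\mathbb Rx$ on the sphere. If $V$ is singular, then $a_\mu(x)=0$ whenever $x\notin\operatorname{ran}V$. If $A$ is singular, take a unit vector $e\in\ker A^\top$ and put $x'=x-2(e^\top x)e$. Then $a_\mu(x)=a_\mu(x')$, and $x,x'$ are independent for almost every $x$. In both cases $a_\mu=0$ on the sphere.

It follows that $a_\mu=0$ on the unit ball. For invertible $A$ this is the maximum principle. For singular $A$, the closed ball and the sphere have the same image under $A^\top$. If $Y$ has law $\mu$, uniqueness of the Laplace transform now gives $\mathbb E[Y\mid AY]\in\ker V$. Since $Y-\mathbb E[Y\mid AY]\in\ker A$, the support of $\mu$ lies in $\ker A+\ker V$. This subspace must therefore be $\mathbb R^d$.

Conversely, let $\ker A+\ker V=\mathbb R^d$. The case $V=0$ is trivial, so assume $k:=\dim\ker A\ge1$. Write $y=w+n$ with $n\in\ker A$ and $w\perp\ker A$. Choose a linear map $J:(\ker A)^\perp\to\ker A$ with $w+Jw\in\ker V$. For a smooth bump $\chi\ge0$ supported close to $w=0$, let $\mu$ be the probability measure proportional to

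$$
\chi(w)\Big(1+\frac{k\,n^\top Jw}{1-\|w\|^2}\Big)\,\sigma(dy).
$$

The conditional mean of $y$ given $w$ is $w+Jw$. Hence $a_\mu\equiv0$. ∎

From now on $A$ and $V$ are invertible. Write $A=OD$ with $O$ orthogonal and $D=(A^\top A)^{1/2}$. Substituting $Ox$ for $x$ shows that (2) holds for $(A,V)$ exactly when it holds for $(D,O^\top V)$. In studying (2) we may thus assume $A=D\succ0$. We write $\Gamma:=D\,\mathbb S^{d-1}$, and denote the enclosed domain by $\Omega$ and its outward normal by $\mathbf n$.

**Proposition 2 (Full support and smoothness).** *If $A$ and $V$ are invertible, every probability measure satisfying (2) has full support and a smooth density.*

*Proof.* Put $\nu=D_\#\mu$ and $\gamma(z)=VD^{-1}z$, so that $\gamma\ne0$ on $\Gamma$. Condition (2) says that the distributions

$$
\Theta_{ij}:=\partial_j(\gamma_i\nu)-\partial_i(\gamma_j\nu)
$$

annihilate $z\mapsto e^{x^\top z}$ for all $x\in\mathbb S^{d-1}$. Integrating these exponentials against spherical harmonics in $x$ gives the separated solutions of $\mathcal Lh=0$. Every solution in a ball is a series of separated solutions that converges locally in $C^\infty$. Let $\Phi$ be the integrable fundamental solution of $1-\Delta$. It follows that $\Phi*\Theta_{ij}$ vanishes far from $\Omega$, and by analyticity everywhere outside $\overline\Omega$.

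Suppose that $\operatorname{supp}\nu\neq\Gamma$. The complement of $\operatorname{supp}\nu$ is then connected and has full Lebesgue measure. The function $\Phi*\Theta_{ij}$ is analytic on this set, and it is integrable because $\nabla\Phi\in L^1$. Thus it is zero, and $\Theta_{ij}=0$ for all $i,j$. Hence $\gamma\nu$ is the gradient of a locally integrable function. That function is constant off $\operatorname{supp}\nu$, which gives the contradiction $\nu=0$.

For smoothness we use single layer potentials. The map sending a distribution on $\Gamma$ to the exterior boundary value of the gradient of its potential is a pseudodifferential operator of order zero, with principal symbol $\frac12(\mathrm i\xi/\|\xi\|-\mathbf n)$; see Taylor (2011, Chapter 7, Section 11). So $\nu$ solves a homogeneous system with principal symbol

$$
\tfrac12\,\gamma\wedge(\mathrm i\xi/\|\xi\|-\mathbf n).
$$

This never vanishes, because $\gamma$ cannot be parallel to both $\mathbf n$ and the tangent vector $\xi$. The system is overdetermined elliptic, so $\nu$ has a smooth density. ∎

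**An oblique derivative problem.** For invertible matrices, the diffuse stationary measures are therefore exactly the probability measures satisfying (2). Define

$$
u(z):=\int e^{z^\top y}\mu(dy),\qquad B:=(A^\top A)^{-1},\qquad C:=(A^\top V)^{-1}.
$$

The function $u$ is entire and determines $\mu$. We have $\Gamma=\{z^\top Bz=1\}$ and $a_\mu(x)=V\nabla u(A^\top x)$. Thus (2) is equivalent to

$$
\mathcal Lu=0\ \text{ in }\mathbb R^d,\qquad \nabla u(z)=m(z)\,Cz\ \text{ on }\Gamma \tag{3}
$$

for some scalar function $m$, which is necessarily smooth. We also write

$$
Q:=z^\top Bz,\qquad P:=Q-1,\qquad S:=z^\top Cz .
$$

## 3 Classification of diffuse stationary measures

The boundary condition in (3) consists of $d-1$ scalar equations, so the problem is overdetermined when $d\ge3$. We assume $d\geq3$ in this section unless stated otherwise.

**Theorem 3 (Classification).** *Let $d\ge3$ and $A,V\in\mathbb R^{d\times d}$. A diffuse stationary measure exists if and only if either $\ker A+\ker V=\mathbb R^d$, or $A$ and $V$ are invertible and one of the following holds:*

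*(a) $V$ is a multiple of $A$;*

*(b) $V$ is a multiple of $A^{-\top}$;*

*(c) there is an orthogonal decomposition $\mathbb R^d=H_1\oplus H_2$ such that $A^\top A$ and $A^\top V$ act as scalars on each $H_k$, and $A^\top V$ is positive or negative definite.*

*In cases (a)–(c) the diffuse stationary measure is unique, and it has a smooth density and full support. It is $\mu_D$ with $D=(A^\top A)^{1/2}$ in case (a), and $\sigma$ in case (b).*

In particular, for almost every pair $(A,V)$ all stationary measures are singular. The following special case includes the common choice $V=\pm I$.

**Corollary 4.** *Let $d\ge3$, $A=D\succ0$ and $V=\pm D^\alpha$ with $\alpha\in\mathbb R$. A diffuse stationary measure exists if and only if $\alpha=\pm1$ or $D$ has at most two distinct eigenvalues.*

### 3.1 The three families

**Proposition 5 (Brownian and uniform measures).** *Let $d\ge2$. The only probability measure satisfying (2) is $\mu_D$ in case (a), and $\sigma$ in case (b).*

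*Proof.* In case (a), $C$ is a multiple of $B$, so (3) says that $u$ is constant on $\Gamma$. Equivalently, $\int e^{x^\top Dy}\mu(dy)$ is constant on the sphere. By Kachaiev et al. (2026, Proposition 2 and Theorem 6), $\mu_D$ is the unique probability measure with this property.

In case (b), $C$ is scalar, so (3) says that every $\mathcal R_{ij}u$ vanishes on $\Gamma$. This holds exactly when every $\mathcal R_{ij}u$ vanishes identically, that is, when $\mu$ is rotation invariant. ∎

**Proposition 6 (Two-block matrices).** *In case (c), exactly one probability measure satisfies (2).*

*Proof.* We may assume that (a) fails, so $d_k:=\dim H_k\ge1$. After a change of sign, $D=\lambda_kI$ and $V=\gamma_k\lambda_kI$ on $H_k$, with $\lambda_k,\gamma_k>0$. Write $y=y_1+y_2$ with $y_k\in H_k$.

*Existence.* Let $\phi_k$ be the entire function for which $\phi_k(\|z\|^2)$ is the average of $e^{z^\top\omega}$ over the unit sphere of $H_k$, for $z\in H_k$. It satisfies

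$$
4s\phi_k''+2d_k\phi_k'=\phi_k,\qquad \phi_k(0)=1 .
$$

We seek $\mu$ invariant under $O(H_1)\times O(H_2)$. Such a measure is specified by the law $\pi$ of $q=(\lambda_1^2\|y_1\|^2,\lambda_2^2\|y_2\|^2)$. This law lives on the hypotenuse $\Lambda$ of the triangle

$$
\mathcal T:=\{q_1,q_2\ge0:\ q_1/\lambda_1^2+q_2/\lambda_2^2\le1\}.
$$

Put $\xi=\|x_1\|^2$. Below, $\phi_1,\phi_1'$ are evaluated at $\xi q_1$, and $\phi_2,\phi_2'$ at $(1-\xi)q_2$. Then

$$
a_\mu(x)=2x_1\int\gamma_1q_1\phi_1'\phi_2\,d\pi+2x_2\int\gamma_2q_2\phi_1\phi_2'\,d\pi .
$$

It therefore suffices to find a probability measure $\pi$ on $\Lambda$ that annihilates

$$
k_\xi(q):=\gamma_1q_1\phi_1'\phi_2-\gamma_2q_2\phi_1\phi_2',\qquad \xi\in[0,1]. \tag{4}
$$

By the Hahn–Banach theorem, such a measure exists unless some finite linear combination $k$ of the $k_\xi$ is strictly positive on $\Lambda$.

Suppose that $k$ is such a combination. Let $g$ be the same combination of the products $\phi_1'\phi_2'$, and set $\Psi=q_1^{d_1/2}q_2^{d_2/2}g$. The equation for $\phi_k$ gives $\partial_s\big(s^{d_k/2}\phi_k'(\xi s)\big)=\frac14s^{d_k/2-1}\phi_k(\xi s)$. Hence, for $q_1,q_2>0$,

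$$
\begin{aligned}
\sum_{i=1}^2\big(4q_i\partial_i^2+(4-2d_i)\partial_i\big)\Psi&=\Psi,\\
(\gamma_1\partial_2-\gamma_2\partial_1)\Psi&=\tfrac14\,q_1^{d_1/2-1}q_2^{d_2/2-1}\,k .
\end{aligned} \tag{5}
$$

At the endpoint of $\Lambda$ with $q_2=0$ we have $k=2d_2\gamma_1q_1g$, and at the other endpoint $k=-2d_1\gamma_2q_2g$. So $\Psi$ takes both signs on $\mathcal T$. It vanishes on the two legs. By the first equation in (5), its maximum and minimum are both attained in the relative interior of $\Lambda$.

At these two points $\nabla\Psi$ is, respectively, a nonnegative and a nonpositive multiple of $(\lambda_1^{-2},\lambda_2^{-2})$. The derivative in the fixed direction $(-\gamma_2,\gamma_1)$ cannot be positive at both. This contradicts the second equation in (5).

*Uniqueness.* Let $\mathcal N$ be the space of entire solutions of (3) that are real on $\mathbb R^d$. Since $u(0)=1$, it suffices to show $\dim\mathcal N\le1$. Let $h\in\mathcal N$, with multiplier $m$. If $i,j$ index coordinates of the same block, then $\mathcal R_{ij}h$ vanishes on $\Gamma$, hence everywhere. So $h$ is invariant under rotations of each block.

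Number the blocks so that $S|_\Gamma$ is maximal on $\Gamma\cap H_1$. We claim that a positive local maximum $z$ of $h$ on $\overline\Omega$ lies in $\Gamma\cap H_1$. Indeed, $z\in\Gamma$, and Hopf's lemma gives $m(z)>0$. Since $dh=\frac m2\,dS$ on $\Gamma$, the point $z$ is a critical point of $S|_\Gamma$ with nonpositive Hessian, which proves the claim. In particular, $h=0$ if $h$ vanishes on $\Gamma\cap H_1$.

If $d_1\ge2$, or if $h$ is even, then $h$ is constant on $\Gamma\cap H_1$. It remains to exclude a nonzero odd $h$ when $H_1$ is the first coordinate axis. Such an $h$ is odd in $z_1$, since $d_2\ge2$. Choose its sign so that it is positive at the pole with $z_1>0$. The claim applied to $-h$ shows that $h=z_1g$ with $g\ge0$ on $\overline\Omega$.

On the equator $\Gamma\cap H_2$, condition (3) gives $g=\partial_1h=0$. The function $g(\|w\|,z_2,\dots,z_d)$, with $w\in\mathbb R^3$, solves $\Delta g=g$ in an ellipsoid of $\mathbb R^{d+2}$. Hopf's lemma thus gives $\partial_{\mathbf n}g<0$ on the equator. Hence $\partial_{\mathbf n}h<0$, and so $m<0$, at points of $\Gamma$ with small $z_1>0$. Since $S$ increases along meridians leaving the equator, $h$ is negative at those points. This is a contradiction. ∎

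### 3.2 Reduction to a Cauchy problem

We turn to necessity. The idea is that (3) prescribes both $u$ and its normal derivative on $\Gamma$ in terms of one function $F$ of one variable. The solution of such a Cauchy problem is usually singular at the characteristic points of the complexified surface. This principle goes back to Leray (1957); for quadrics see Johnsson (1994) and Khavinson and Lundberg (2018). Our $u$ is entire, so $F$ must satisfy compatibility conditions at those points. We derive the ones we need directly.

In the rest of Section 3, $\mu$ satisfies (2) and $C$ is not a multiple of $B$. Write $\Gamma_{\mathbb C}:=\{z\in\mathbb C^d:P(z)=0\}$.

**Proposition 7 (Cauchy data).** *After replacing $\mu$ by its even part and possibly $C$ by $-C$, we have $m>0$ and $C\succ0$. Moreover,*

$$
u=F(S)+P^2R, \tag{6}
$$

*where $R$ is entire on $\mathbb C^d$, and $F$ is entire of order at most $1/2$ and real on $\mathbb R$.*

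*Proof.* Since $\mu$ has full support, $u$ is strictly convex. So $m$ has at most one zero, and we may assume $m\ge0$. The even part of $\mu$ solves (3) with multiplier $\frac12(m(z)+m(-z))>0$. We pass to this even part.

*Symmetry of $C$.* Let $\vartheta$ be the restriction of the one-form $(Cz)^\top dz$ to $\Gamma$. From $du=m\vartheta$ we get $dm\wedge\vartheta+m\,d\vartheta=0$. The critical points of $u|_\Gamma$ are the zeros of $\vartheta$, that is, the eigenvectors of $B^{-1}C$ on $\Gamma$. At such a point $z$ we have $d\vartheta=0$, so the skew form $C-C^\top$ vanishes on $(Bz)^\perp$.

If $C\neq C^\top$, it follows that $C-C^\top$ has rank two and that its range contains $Bz$. All critical points then lie in one plane. By the Lusternik–Schnirelmann theorem, an even $C^1$ function on $\mathbb S^{d-1}$ has at least $d$ antipodal pairs of critical points (Rabinowitz, 1986, Chapter 8). The plane therefore contains three pairwise independent eigenvectors and is an eigenspace. The critical set is thus an ellipse, on which $u$ is constant. So $\max_\Gamma u=\min_\Gamma u$, and every point of $\Gamma$ is critical, a contradiction.

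Hence $C=C^\top$. Since $mS=z^\top\nabla u>0$ on $\Gamma$, we obtain $C\succ0$.

*The function $F$.* Choose a basis $e_i$ in whose coordinates $Q=\sum x_i^2$ and $S=\sum s_ix_i^2$, with $s_1\le\dots\le s_d$ and $s_1<s_d$. A nonempty regular level set of $S|_\Gamma$ is a product $\mathbb S^{p-1}\times\mathbb S^{d-p-1}$. As $d\ge3$, it is either connected or has two components exchanged by $z\mapsto-z$. Since $u$ is even and $du=\frac m2dS$, it is constant on each such level set.

Consequently, the entire function $\theta\mapsto u(e_1\cos\theta+e_d\sin\theta)$ is even and $\pi$-periodic. It therefore equals $F(s_1\cos^2\theta+s_d\sin^2\theta)$ for an entire $F$. The bound $|u(z)|\le e^{\|z\|}$ shows that $F$ has order at most $1/2$.

We now have $u=F(S)$ on $\Gamma$. Comparing tangential derivatives gives $m=2F'(S)$, so the gradient of $u-F(S)$ also vanishes on $\Gamma$. Both identities extend to the connected complex manifold $\Gamma_{\mathbb C}$. Since $\nabla P\ne0$ there, (6) follows. ∎

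**Tools and notation.** Set

$$
W:=z^\top B^2z,\qquad T:=z^\top C^2z,\qquad \beta:=\operatorname{Tr}B,\qquad \partial_B:=(Bz)^\top\nabla .
$$

Direct differentiation gives

$$
\mathcal L(P^kg)=4k(k-1)P^{k-2}Wg+kP^{k-1}(2\beta g+4\partial_Bg)+P^k\mathcal Lg. \tag{7}
$$

With $E:=4F''(S)T+2\operatorname{Tr}(C)F'(S)-F(S)$, the equation $\mathcal Lu=0$ becomes

$$
E+8WR+P(4\beta R+8\partial_BR)+P^2\mathcal LR=0. \tag{8}
$$

In any orthonormal coordinates and for $a\in\mathbb R^3$, let

$$
\mathcal D_a:=a_1z_2z_3\partial_1+a_2z_1z_3\partial_2+a_3z_1z_2\partial_3 .
$$

If $\mathcal Lh=0$, then $\mathcal L^2(z_2z_3h)=8\partial_2\partial_3h$. Hence

$$
\mathcal L^2\mathcal D_au=8(a_1+a_2+a_3)\,\partial_1\partial_2\partial_3u,\qquad \mathcal L^3\mathcal D_au=0. \tag{9}
$$

Finally, an entire function $\psi$ that is divisible by $P^k$ and satisfies $\mathcal L^k\psi=0$ is zero. Indeed, $\psi\in H_0^k(\Omega)$, and the quadratic form of $(1-\Delta)^k$ is positive definite on this space. We refer to this fact as *Dirichlet uniqueness*.

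### 3.3 Rigidity

We begin with the round case, in which $\Gamma_{\mathbb C}$ has no characteristic points.

**Proposition 8.** *If $B$ is scalar, then $C$ has at most two distinct eigenvalues.*

*Proof.* Suppose that $C=\operatorname{diag}(c_i)$ with $c_1,c_2,c_3$ distinct. Choose $a\ne0$ with $\sum a_i=\sum a_ic_i=0$. By the Vandermonde determinant, $\sum a_ic_i^2\neq0$.

The field $\mathcal D_a$ annihilates $P$ and $S$, so $\mathcal D_au=P^2\mathcal D_aR$. By (9) and Dirichlet uniqueness, $\mathcal D_aR=0$. Since $W$ is constant on $\Gamma$, equation (8) gives

$$
0=\mathcal D_aE=8F''(S)\,z_1z_2z_3\sum a_ic_i^2\qquad\text{on }\Gamma .
$$

Thus $F''=0$, and $m$ is a positive constant.

The solution of $\mathcal Lh=0$ with boundary values $z_i$ is $z_i\phi(\|z\|^2)$, for a nonconstant $\phi$ independent of $i$. Hence $\partial_iu=mc_iz_i\phi(\|z\|^2)$. Equality of mixed derivatives forces $c_1=c_2$, a contradiction. ∎

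In the other cases we will force $F$ to be a polynomial. The next result shows that this is impossible.

**Proposition 9.** *If $B$ is not scalar, then $F$ is not a polynomial.*

*Proof.* Suppose that $F(S)$ is a polynomial of degree $n$ in $z$. Let $\mathcal M$ be the span of the polynomials $P^jg$ with $j\geq0$ and $\deg g\le n-j$. Here a polynomial of negative degree is zero. By (7), $\mathcal L\mathcal M\subset\mathcal M$. We need two facts about degrees.

First, if $p\in\mathcal M$ is divisible by $P^l$, then $p/P^l$ agrees on $\Gamma_{\mathbb C}$ with a polynomial of degree at most $n-l$. Indeed, write $p=\sum_{j\ge i}P^jg_j$. If $i<l$, then $g_i$ is divisible by $P$, and the first term can be absorbed into the second.

Second, if $g$ is a polynomial and $Wg$ agrees on $\Gamma_{\mathbb C}$ with a polynomial of degree at most $l$, then $g$ agrees there with one of degree at most $l-2$. To see this, take $g\neq0$ of least degree modulo $P$. Its leading form is not divisible by $Q$. The form $Q$ is irreducible because $d\geq3$, and it does not divide $W$ because $B$ is not scalar. So the leading form of $Wg$ is not divisible by $Q$, and $Wg$ also has least degree modulo $P$.

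We now show by induction that, for each $k\ge2$, we have $u=p_k+P^kR_k$ with $p_k\in\mathcal M$ and $R_k$ entire. The case $k=2$ is (6). Given the statement for $k$, equation (7) shows that $\mathcal Lp_k$ is divisible by $P^{k-2}$, and that

$$
4k(k-1)WR_k=-\mathcal Lp_k/P^{k-2}\qquad\text{on }\Gamma_{\mathbb C}.
$$

Thus $R_k$ is both rational and holomorphic on the smooth affine variety $\Gamma_{\mathbb C}$. It therefore agrees there with a polynomial $g_k$. By the two facts we may take $\deg g_k\le n-k$, and we set $p_{k+1}=p_k+P^kg_k$.

For $k>n$ we have $g_k=0$, so $u-p_k$ vanishes to infinite order on $\Gamma$. Hence $u$ is a polynomial. This contradicts $\Delta u=u$ and $u(0)=1$. ∎

**Proposition 10.** *If $B$ is not scalar and $C\notin\operatorname{span}(B,B^2)$, then $C$ is scalar.*

*Proof.* Consider the characteristic set $\mathcal Z:=\{z\in\mathbb C^d:P=W=0\}$. It is nonempty because $Q$ is not a multiple of $W$. It contains no eigenvector of $B$, so $dP$ and $dW$ are independent on it.

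A nonempty open subset of $\mathcal Z$ generates, by scaling, an open subset of the irreducible cone $\{W=0\}$. So a homogeneous polynomial vanishing on it is divisible by $W$. In particular, $S$ is not constant on any such subset. Neither does $X:=z^\top BCz$ vanish on one, since $BC+CB=2cB^2$ would imply $C=cB$.

The regular function $S|_{\mathcal Z}$ omits only finitely many values and has finitely many critical values. Also $F''\not\equiv0$, by Proposition 9. We can therefore choose $z_0\in\mathcal Z$ such that $S(z_0)$ is a real regular value and $F''(S(z_0))\ne0$. Let $\mathcal U$ be a small connected neighborhood of $z_0$ in $\mathcal Z$.

We use the following observation twice. If $h$ is meromorphic on $\mathbb C$ and $h(S)$ agrees with a rational function on a nonempty open subset of $\mathcal U$, then $h$ is rational. Indeed, restriction to an algebraic curve on which $S$ is nonconstant shows that $h$ is algebraic.

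*First compatibility condition.* By (8), $E=0$ on $\mathcal Z$. Hence $T=\varrho(S)$ on $\mathcal U$, where

$$
\varrho:=\frac{F-2\operatorname{Tr}(C)F'}{4F''}.
$$

So $\varrho$ is a real rational function. Since $P$ and $W$ generate the local ideal of $\mathcal Z$, there are rational functions $g_1,g_2$, regular at $z_0$, with

$$
T-\varrho(S)=Pg_1+Wg_2,\qquad E=4F''(S)(Pg_1+Wg_2).
$$

*Second compatibility condition.* Restricting (8) to $\Gamma_{\mathbb C}$ gives $R=-\frac12F''(S)g_2+PR_1$, with $R_1$ holomorphic near $z_0$. Substitute this into (8), divide by $P$, and restrict to $\mathcal U$. Using $\partial_BP=2W$ and $\partial_BS=2X$, we obtain

$$
2Xg_2\,F'''(S)=\big(g_1-\tfrac\beta2g_2-\partial_Bg_2\big)F''(S)\qquad\text{on }\mathcal U. \tag{10}
$$

If $g_2\not\equiv0$ on $\mathcal U$, then $F'''/F''$ is rational, so $F''$ has finitely many zeros. Its order is less than one, so Hadamard's theorem makes it a polynomial. This contradicts Proposition 9.

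Thus $g_2=0$ on $\mathcal U$. After modifying $g_1$, we may take $g_2=W\kappa$ with $\kappa$ regular at $z_0$. Then (10) reads $g_1=\kappa\,\partial_BW$ on $\mathcal U$.

*Vanishing of $\kappa$.* Let $z\in\mathcal U$ be such that $s=S(z)$ is real. Consider the real symmetric matrix

$$
M:=C^2-\varrho'(s)C-\big(\varrho(s)-s\varrho'(s)\big)B .
$$

On $\Gamma_{\mathbb C}$ we have $T=\varrho(S)+\kappa W^2$. So for $\zeta\in\Gamma_{\mathbb C}$ near $z$,

$$
\zeta^\top M\zeta=\tfrac12\varrho''(s)\,(S-sQ)(\zeta)^2+\kappa(z)W(\zeta)^2+O(\|\zeta-z\|^3).
$$

By rescaling $\zeta$, the same expansion holds for all $\zeta\in\mathbb C^d$ near $z$. Put $w=(C-sB)z$ and $w'=B^2z$. Comparing Taylor coefficients gives

$$
Mz=0,\qquad M=2\varrho''(s)\,ww^\top+4\kappa(z)\,w'w'^\top .
$$

Since $M$ is real, $M\bar z=0$ as well. The vectors $w,w'$ are independent, because $z$ is a regular point of $S|_{\mathcal Z}$. Moreover, $w'^\top\bar z=\|Bz\|^2>0$. Hence $\kappa(z)=0$.

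So $\kappa$ vanishes on a real hypersurface of $\mathcal U$, and therefore on $\mathcal U$. Then $g_1=g_2=0$ on $\mathcal U$, and the gradient of $T-\varrho(S)$ vanishes there. This means that $Cz=\varrho'(S)z$ on $\mathcal U$. If $C$ were not scalar, $\mathcal U$ would lie in finitely many hyperplanes. The irreducible form $W$ would then divide a product of linear forms, which is impossible. ∎

When $C\in\operatorname{span}(B,B^2)$, the function $S$ is constant on $\mathcal Z$. The first two compatibility conditions then involve only finitely many Taylor coefficients of $F$, so we use conditions of all orders.

**Proposition 11.** *If $C\in\operatorname{span}(B,B^2)$, then $B$ has at most two distinct eigenvalues.*

*Proof.* Suppose that $B=\operatorname{diag}(b_i)$ with $b_1,b_2,b_3$ distinct, and put $r=b_1+b_2+b_3>0$. Since $C$ is not a multiple of $B$, it is a nonzero multiple of $B^2+cB$ for some $c\in\mathbb R$. So $F(S)=f(W+cP)$ for an entire $f$.

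*Expansion in powers of $P$.* The boundary values of $u$ are even in each coordinate. Hence $u$ is an entire function of the variables $q_i=z_i^2$, in which

$$
\mathcal L=\sum_i\big(4q_i\partial_{q_i}^2+2\partial_{q_i}\big)-1 .
$$

With $N:=\sum b_i^3q_i$, we use the affine coordinates $(P,W,N,q_4,\dots,q_d)$. In them $\sum b_i^4q_i=rN+\ell$, where $\ell$ is affine and independent of $N$.

Give $N$ weight $1$, give $P$ weight $-1$, and give the other coordinates weight $0$. The chain rule yields

$$
\mathcal L=\Big[4W\partial_P^2+8N\partial_W\partial_P\Big]+\Big[\Big(8rN\partial_N+2\beta+8\sum_{i\ge4}b_iq_i\partial_{q_i}\Big)\partial_P+4rN\partial_W^2\Big]+\mathcal L'. \tag{11}
$$

The two brackets raise the weight by $2$ and by $1$. The remainder $\mathcal L'$ does not raise it and contains no $\partial_P^2$. On functions of $W$ alone it acts as $4\ell\partial_W^2+2\operatorname{Tr}(B^2)\partial_W-1$.

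Write $u=\sum_ku_kP^k/k!$, so that $u_0=f(W)$ and $u_1=cf'(W)$. The coefficient of $P^k$ in $\mathcal Lu=0$ expresses $4Wu_{k+2}$ through $u_0,\dots,u_{k+1}$. The first bracket annihilates $f(W)$, so induction shows that $u_k$ is a polynomial in $N$ of degree at most $k-1$ for $k\ge1$. Write

$$
u_k=\alpha_kN^{k-1}+\omega_kN^{k-2}+\cdots,\qquad \alpha_1=cf',\quad\omega_1=0,
$$

with entire coefficients. Primes denote derivatives in $W$.

The terms of weight $1$ in $\mathcal Lu=0$ give $W\alpha_2+(2c+r)f''=0$, and $W\alpha_{k+2}+2\alpha_{k+1}'=0$ for $k\ge1$. With $c_*:=c+r/2$, we get

$$
\alpha_{k+1}=c_*\Big(-\frac2W\partial_W\Big)^kf',\qquad k\ge1. \tag{12}
$$

The terms of weight $0$ give

$$
\begin{aligned}
4W\omega_2+4\,\ell|_{P=0}\,f''+2(\beta c+\operatorname{Tr}B^2)f'-f&=0,\\
W\omega_{k+2}+2\omega_{k+1}'+\big(2rk+\tfrac\beta2\big)\alpha_{k+1}+r\alpha_k''&=0,\qquad k\ge1.
\end{aligned} \tag{13}
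$$

*The case $c_*=0$.* Here $\alpha_2=0$, so $\partial_Nu$ is divisible by $P^3$. We have $2z_1z_2z_3\partial_N=\mathcal D_a$, where $a\neq0$ satisfies $\sum a_ib_i=\sum a_ib_i^2=0$. By the Vandermonde determinant, $\sum a_i\ne0$. Dirichlet uniqueness and the second identity in (9) give $\mathcal D_au=0$. The first identity then gives $\partial_1\partial_2\partial_3u=0$. So $y_1y_2y_3$ vanishes on $\operatorname{supp}\mu$, contradicting Proposition 2.

*The case $c_*\neq0$.* An odd power of $W$ in $f'$ would eventually produce a pole in (12). Hence $f'=\sum_nh_nW^{2n}$.

Fix $n\ge1$ and set $q_4=\dots=q_d=0$. For $0\le k\le n$, let $x_k$ be the coefficient of $W^{2(n-k)-1}$ in $\omega_{k+2}$. Then $x_n=0$, since $\omega_{n+2}$ is entire. The coefficient of $W^{2n}$ in the first line of (13) gives $|x_0|\le Kn|h_n|$, with $K$ independent of $n$.

For $1\le k\le n$ put $j=n-k$. By (12), the coefficient of $W^{2j}$ in the second line of (13) gives

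$$
x_k+2(2j+1)x_{k-1}=-h_n(-4)^k\frac{n!}{j!}\Big[c_*\Big(2rn-3rj+\frac{\beta-r}2\Big)+\mathbf 1_{\{k=1\}}\frac{r^2}2\Big(n-\frac12\Big)\Big].
$$

The last term accounts for $\alpha_1=(c_*-r/2)f'$. Let $p_j=4^{-j}\binom{2j}j$. Multiply by $(-4)^{-k}j!\,p_j/n!$ and sum over $k$. The left side telescopes to $-p_nx_0$. On the right we use the identities

$$
\sum_{j<n}p_j=2np_n,\qquad \sum_{j<n}jp_j=\tfrac23n(n-1)p_n,\qquad \big(n-\tfrac12\big)p_{n-1}=np_n,
$$

the first two of which follow from the third by induction. The result is

$$
x_0=h_n\Big[2rc_*n^2+\Big(c_*(r+\beta)+\frac{r^2}2\Big)n\Big].
$$

Since $rc_*\neq0$ and $|x_0|\le Kn|h_n|$, we must have $h_n=0$ for all large $n$. So $F$ is a polynomial, contradicting Proposition 9. ∎

*Proof of Theorem 3.* Proposition 1 settles the case in which $A$ or $V$ is singular. For invertible matrices, Propositions 2, 5 and 6 give existence, uniqueness and regularity in cases (a)–(c).

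Conversely, suppose that a diffuse stationary measure exists and that (a) fails. By Proposition 7, $C$ is symmetric and definite. If $B$ is scalar, Proposition 8 gives (c). If $B$ is not scalar and $C\notin\operatorname{span}(B,B^2)$, Proposition 10 gives (b). In the remaining case, Proposition 11 shows that $B$ has two eigenspaces. The matrix $C$ is scalar on each of them, so (c) holds. ∎

**Remark 1.** The theorem concerns tokens at rest. Without a gradient structure, a distribution can also be steady while its tokens circulate; rotating steady states are studied in arXiv:2612.10548. We do not classify those, and we make no claim of necessity when $d=2$.

## 4 A gradient structure for the inverse value matrix

For $A=D\succ0$, family (a) is explained by the interaction energy. We now show that family (b) also has a variational explanation.

Let $d\geq2$, $A=D=\operatorname{diag}(\lambda_i)\succ0$ and $V=-D^{-1}$. Let $\mathcal H_D$ be the reproducing kernel Hilbert space of $K_D(x,y)=e^{x^\top Dy}$ on the sphere. Define

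$$
g_{ij}^\mu:=\int\mathcal R_{ij}^yK_D(\cdot,y)\,\mu(dy),\qquad
\mathcal I(\mu):=\sum_{i<j}\frac{\|g_{ij}^\mu\|_{\mathcal H_D}^2}{\lambda_i\lambda_j},
$$

where $\mathcal R^y_{ij}$ acts on $y$. Write $\operatorname{Ent}(\mu)\ge0$ for the relative entropy with respect to $\sigma$.

**Theorem 12 (Entropy dissipation and convergence).** *Let $\mu_t$ solve $\partial_t\mu_t+\operatorname{div}(\mu_tv_{\mu_t})=0$ on $\mathbb S^{d-1}$, with $\operatorname{Ent}(\mu_0)<\infty$. Then*

$$
\operatorname{Ent}(\mu_t)+\int_0^t\mathcal I(\mu_s)\,ds=\operatorname{Ent}(\mu_0), \tag{14}
$$

*and $\mu_t$ converges weakly to $\sigma$.*

*Proof.* Let $J_{ij}(x)=x_ie_j-x_je_i$ be the divergence-free field associated with $\mathcal R_{ij}$. With $\tilde y=D^{-1}y$, we have

$$
\frac{\mathcal R_{ij}^yK_D}{\lambda_i\lambda_j}=(\tilde y_ix_j-\tilde y_jx_i)K_D,\qquad
\sum_{i<j}(\tilde y_ix_j-\tilde y_jx_i)J_{ij}(x)=-(I-xx^\top)\tilde y .
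$$

Therefore

$$
v_\mu=\sum_{i<j}\frac{g_{ij}^\mu}{\lambda_i\lambda_j}\,J_{ij}. \tag{15}
$$

Since $K_D$ is smooth, the reproducing property gives $\langle\varphi,g_{ij}^\mu\rangle_{\mathcal H_D}=\int\mathcal R_{ij}\varphi\,d\mu$ for $\varphi\in\mathcal H_D$. It follows that $\int\operatorname{div}v_\mu\,d\mu=\mathcal I(\mu)$. The velocity is smooth in $x$, so $\mu_t$ is the image of $\mu_0$ under a flow of diffeomorphisms. Liouville's formula for its Jacobian gives (14).

The functional $\mathcal I$ is the double integral of a smooth kernel, and the velocity is uniformly bounded. So $t\mapsto\mathcal I(\mu_t)$ is Lipschitz. It is integrable by (14), and hence tends to zero. Every weak limit point $\mu$ thus has $\mathcal I(\mu)=0$. By (15) it satisfies (2), and Proposition 5 gives $\mu=\sigma$. Weak compactness completes the proof. ∎

**Remark 2.** A velocity field $\sum_{i<j}\varphi_{ij}J_{ij}$ decreases the entropy at the rate $\sum_{i<j}\langle\varphi_{ij},g_{ij}^\mu\rangle_{\mathcal H_D}$. So (15) is the negative gradient of the entropy for the squared norm $\sum_{i<j}\lambda_i\lambda_j\|\varphi_{ij}\|_{\mathcal H_D}^2$. This is Stein variational gradient descent (Liu and Wang, 2016) with a matrix-valued kernel (Wang et al., 2019), and the dissipation argument is the usual one for such flows (Liu, 2017). The new point is identity (15), which shows that an anisotropic attention layer has this form. Theorem 12 concerns the unnormalized model; we do not know whether the softmax flow converges as well.
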